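\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\profit}{U^{\textnormal{P}}}
\newcommand{\vphi}{\bar\varphi}

\title{Assigning a Task by Posted Contracts:\\
A Short Proof of the Optimal Single-Task Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal hires at most one of several agents for a single task and pays only on success. Effort is binary and hidden. Each agent privately knows its cost and its success probability, drawn independently across agents from known finite distributions. Bollini, Castiglioni and Marchesi (2026) proved that, among Bayesian incentive-compatible and individually rational mechanisms, profit is maximized by hiring an agent whose ironed virtual utility is largest, provided it is positive. They also showed that this rule is computable in polynomial time and can be implemented in dominant strategies at no loss. We give a short, self-contained proof of these results, under the same assumptions. It rests on one inequality for a take-it-or-leave-it contract, which holds however the indifferent types respond. Integrating the inequality bounds the profit of every feasible mechanism, and the ironed rule meets the bound.
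\end{abstract}

\noindent\textbf{AI Usage Statement.}
The text and the proofs of this note were produced by an AI model.

\tableofcontents

\section{Introduction}

A principal who delegates work often knows neither how capable the candidates are nor whether the chosen one will try. Contract design with both kinds of hidden information is computationally hard in general, even for one agent~\cite{GSW21,CMG22}. A recent theorem of Bollini, Castiglioni and Marchesi~\cite{BCM26} identifies a multi-agent setting with a closed-form solution. There is one task, effort and outcome are binary, and types are independent. A type consists of a cost $c$ and a success probability $p$, but the agent's incentives depend only on the \emph{critical value} $c/p$. The optimal mechanism ranks the agents by ironed virtual utilities, as in Myerson's auction~\cite{Mye81}.

The theorem is not simply Myerson's theorem applied to critical values. An agent may misreport and then shirk, and the principal cares about $p$ as well as $c/p$. In particular, types with the same critical value cannot be merged, and incentive compatibility does not order their allocation probabilities. The proof in~\cite{BCM26} deals with this by starting from an optimal mechanism and normalizing it in stages. It makes each contract independent of the rivals' reports, orders the tied types by an exchange argument, finds the cheapest payments, rewrites the profit as virtual surplus, and irons. This takes seven lemmas, and a further induction gives the dominant-strategy version. It is natural to ask:
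\begin{quote}
Can the optimal mechanism be certified directly, without first putting its competitors in a normal form?
\end{quote}

\subsection{Our Contributions}

We show that it can. We reprove the main theorem of~\cite{BCM26} (Theorem~3.9 there), its polynomial-time computation, and its dominant-strategy counterpart (Proposition~3.10 there), in the same model and with the same allocation and payment rules. The argument uses only elementary properties of concave functions. We do not treat the other topics of~\cite{BCM26}, namely the full-information benchmark and multiple tasks.

\paragraph{An upper bound from posted contracts}
Suppose that one agent is offered a fixed success payment. Lemma~\ref{lem:posted} says that the resulting profit is at most the positive part of the ironed virtual utility, summed with the prior weights over the accepting types. This is true \emph{whichever} indifferent types accept, and it is the only step that has to consider equal critical values separately. Every level set of an incentive-compatible interim allocation is such a set of accepting types. One integral therefore bounds the profit of an arbitrary mechanism (Lemma~\ref{lem:bound}). We need no exchange argument, no reduction to a subclass of mechanisms, and no prior proof that an optimum exists.

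\paragraph{Both payment rules from one cutoff}
Under the ironed rule, the rivals' reports confront each agent with a cutoff type. The dominant-strategy contract is the critical value of that type, and the Bayesian contract of~\cite{BCM26} is its conditional mean. A single pointwise inequality then verifies all the incentive constraints of both mechanisms (Theorem~\ref{thm:main} and Proposition~\ref{prop:dsic}).

\subsection{Related Work}

The model, the reduction of incentives to critical values, the order on types, the virtual utilities, and the two mechanisms are all due to~\cite{BCM26}. Only the proof is ours. That paper also surveys the literature on Bayesian contracts. Private costs and success probabilities appear earlier in~\cite{PRST02}, with a welfare objective and penalties for failure. Procurement in which a seller's private information affects the buyer's value is studied in~\cite{MV95}.

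Our general method is classical. Ironing is due to Myerson~\cite{Mye81}, and Bulow and Roberts~\cite{BR89} interpreted virtual values as slopes of a revenue curve. The view of a single-agent mechanism as a mixture of posted prices goes back to~\cite{Mye81,RZ83}. The closest argument to ours is that of Alaei, Fu, Haghpanah and Hartline~\cite[Section~2]{AFHH13}, who combine these ideas to rederive the optimal auction for single-dimensional agents. Treating one allocation level at a time is also a known technique in screening; see~\cite{NS07} and the account in~\cite{Aug26}. For finite type spaces, Myerson's theorem is proved in~\cite{Elk07} for dominant strategies, and by duality in~\cite{CDW16,GH24}. In those finite-type treatments a type is its value, so distinct types never tie. What we add to the posted-price method is Lemma~\ref{lem:posted}, which lets it handle ties between types that the principal values differently.

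\section{Preliminaries}

We use the single-task model of~\cite{BCM26}. There are $N$ agents, each with type set $[K]=\{1,\dots,K\}$, and their types are independent. Type $k$ of agent $i$ has probability $\mu_{i,k}>0$, cost $c_{i,k}\in[0,1]$, and success probability $p_{i,k}\in(0,1]$. A hired agent may work, in which case it bears its cost and succeeds with its success probability. It may instead shirk, which costs nothing and never succeeds. Success is worth $1$ to the principal.

Given reports $\theta\in[K]^N$, a \emph{mechanism} $(x,\alpha)$ hires agent $i$ with probability $x_i(\theta)\ge0$, where $\sum_i x_i(\theta)\le1$, and offers it the payment $\alpha_i(\theta)\ge0$ on success. The mechanism is \emph{regular} if $\alpha_i(\theta)$ depends only on $\theta_i$ whenever $x_i(\theta)>0$.

The \emph{critical value} of a type is $v_{i,k}\coloneqq c_{i,k}/p_{i,k}$. Working under a contract $\alpha$ gives that type the utility $p_{i,k}(\alpha-v_{i,k})$, so we may divide each of its constraints by $p_{i,k}$. Write $[z]_+\coloneqq\max\{z,0\}$. The mechanism is \emph{individually rational} (IR) and \emph{Bayesian incentive compatible} (BIC) if, respectively,
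\begin{align}
x_i(k,\theta_{-i})\bigl(\alpha_i(k,\theta_{-i})-v_{i,k}\bigr)&\ge0
&&\forall i,k,\theta_{-i},\label{eq:ir}\\
\E_{\theta_{-i}}\Bigl[x_i(k,\theta_{-i})\bigl(\alpha_i(k,\theta_{-i})-v_{i,k}\bigr)\Bigr]
&\ge\E_{\theta_{-i}}\Bigl[x_i(j,\theta_{-i})\bigl[\alpha_i(j,\theta_{-i})-v_{i,k}\bigr]_+\Bigr]
&&\forall i,k,j.\label{eq:bic}
\end{align}
The positive part accounts for the option to shirk after a false report. The mechanism is \emph{dominant-strategy incentive compatible} (DSIC) if \eqref{eq:bic} holds for each $\theta_{-i}$ separately.

The interim allocation probabilities and contracts are
\[
x_{i,k}\coloneqq\E_{\theta_{-i}}\bigl[x_i(k,\theta_{-i})\bigr],\qquad
\beta_{i,k}\coloneqq\E_{\theta_{-i}}\bigl[x_i(k,\theta_{-i})\,\alpha_i(k,\theta_{-i})\bigr].
\]
By independence, the principal's expected profit is
\begin{equation}\label{eq:profit}
\profit(x,\alpha)\coloneqq\E_\theta\Bigl[\sum_i x_i(\theta)\,p_{i,\theta_i}\bigl(1-\alpha_i(\theta)\bigr)\Bigr]
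=\sum_i\sum_k\mu_{i,k}\,p_{i,k}\,(x_{i,k}-\beta_{i,k}).
\end{equation}
A mechanism is \emph{optimal} if it is IR and BIC and has the largest profit among all such mechanisms. When one agent is fixed, we omit the index $i$.

\section{An Optimal Mechanism from Posted Contracts}

We first read the ironed virtual utilities off the profits of posted contracts. We then use them to bound the profit of every IR and BIC mechanism, and finally show that the bound is attained.

\subsection{Ironing the profit curve}

Fix an agent. Number its types so that $v_1\le\dots\le v_K$, with $p_{k-1}\ge p_k$ whenever $v_{k-1}=v_k$, and put $v_0\coloneqq0$. A \emph{prefix} is a set $\{1,\dots,m\}$ with $0\le m\le K$. For each such $m$, let
\[
Q_m\coloneqq\sum_{k\le m}\mu_k,\qquad
W_m\coloneqq\sum_{k\le m}\mu_kp_k,\qquad
R_m\coloneqq(1-v_m)W_m.
\]
Thus $R_m$ is the profit from hiring the first $m$ types under the contract $v_m$.

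\begin{definition}
Let $\bar R_m$ be the height at $Q_m$ of the upper concave hull of the points $(Q_0,R_0),\dots,(Q_K,R_K)$. The \emph{ironed virtual utility} of type $k$ is the slope $\vphi_k\coloneqq(\bar R_k-\bar R_{k-1})/\mu_k$.
\end{definition}

The hull is concave, it lies on or above the given points, and each of its vertices is one of them. Hence $\vphi_1\ge\dots\ge\vphi_K$, and
\begin{equation}\label{eq:hull}
\bar R_m=\sum_{k\le m}\mu_k\vphi_k\ge R_m,
\qquad\text{with equality if $m\in\{0,K\}$ or $\vphi_m>\vphi_{m+1}$.}
\end{equation}

These are the ironed virtual utilities of~\cite{BCM26}. Indeed, the virtual utility defined there is
\[
\varphi_k=p_k(1-v_k)-(v_k-v_{k-1})\frac{W_{k-1}}{\mu_k}=\frac{R_k-R_{k-1}}{\mu_k},
\]
and it is ironed by taking the slopes of the lower convex hull of the points
$\bigl(\sum_{k>m}\mu_k,\sum_{k>m}\mu_k\varphi_k\bigr)=(1-Q_m,R_K-R_m)$.
These are our points after a half-turn, which exchanges the two hulls and preserves slopes.

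\subsection{Bounding the profit}

We keep the agent fixed and consider a take-it-or-leave-it contract $\rho\ge0$.

\begin{definition}
A set $S\subseteq[K]$ is an \emph{acceptance set} for $\rho$ if $v_k\le\rho$ for all $k\in S$ and $v_k\ge\rho$ for all $k\notin S$.
\end{definition}

An acceptance set need not be a prefix, since it may contain any subset of the indifferent types. The next lemma shows that this freedom does no harm.

\begin{lemma}\label{lem:posted}
If $S$ is an acceptance set for $\rho$, then
\[
(1-\rho)\sum_{k\in S}\mu_kp_k\le\sum_{k\in S}\mu_k[\vphi_k]_+.
\]
\end{lemma}

\begin{proof}
If $\rho\ge1$, the left-hand side is at most zero. So let $\rho<1$ and put $a_k\coloneqq\mu_k\bigl(\vphi_k-(1-\rho)p_k\bigr)$. It suffices to prove $\sum_{k\in S}a_k\ge0$. Whenever $v_m\le\rho$, Equation~\eqref{eq:hull} gives
\begin{equation}\label{eq:prefix}
a_1+\dots+a_m=\bar R_m-(1-\rho)W_m\ge\bar R_m-R_m\ge0,
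\end{equation}
and the first inequality is an equality if $v_m=\rho$.

Among the acceptance sets for $\rho$, the sum of the $a_k$ is smallest for
\[
T\coloneqq\{k: v_k<\rho\}\cup\{k: v_k=\rho,\ a_k<0\}.
\]
By \eqref{eq:prefix}, we are done if $T$ is a prefix. Take $k\in T$ with $k\ge2$. If $v_{k-1}<\rho$, then $k-1\in T$. Otherwise $v_{k-1}=v_k=\rho$ and $a_k<0$, so \eqref{eq:prefix} for $m=k-1$ and $m=k$ yields
\[
\bar R_{k-1}-R_{k-1}=a_1+\dots+a_{k-1}\ge-a_k>0.
\]
By \eqref{eq:hull}, this forces $\vphi_{k-1}=\vphi_k$. Since $\vphi_k<(1-\rho)p_k\le(1-\rho)p_{k-1}$, we get $a_{k-1}<0$, and again $k-1\in T$.
\end{proof}

We now pass from posted contracts to arbitrary mechanisms.

\begin{lemma}\label{lem:bound}
In every IR and BIC mechanism, the interim values of each agent satisfy
\[
\sum_k\mu_kp_k(x_k-\beta_k)\le\sum_k\mu_kx_k[\vphi_k]_+.
\]
\end{lemma}

\begin{proof}
Put $u_k\coloneqq\beta_k-v_kx_k$. Averaging \eqref{eq:ir} gives $u_k\ge0$, and dropping the positive part in \eqref{eq:bic} gives $u_j+v_jx_k\ge\beta_k$ for all $j,k$, with equality for $j=k$. Hence the concave, piecewise linear function
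\[
B(t)\coloneqq\min_{j\in[K]}\,(u_j+v_jt)
\]
satisfies $B(0)\ge0$ and $B(x_k)=\beta_k$. If $\rho(t)$ denotes its right derivative, then $\beta_k\ge\int_0^{x_k}\rho(t)\,dt$.

The line $t\mapsto u_k+v_kt$ lies on or above the graph of $B$ and touches it at $x_k$. By concavity, $\rho(t)\ge v_k$ for $t<x_k$ and $\rho(t)\le v_k$ for $t\ge x_k$. In other words, $S_t\coloneqq\{k:x_k>t\}$ is an acceptance set for $\rho(t)$. Applying Lemma~\ref{lem:posted} for each $t$, we obtain
\[
\sum_k\mu_kp_k(x_k-\beta_k)
\le\int_0^1\bigl(1-\rho(t)\bigr)\sum_{k\in S_t}\mu_kp_k\,dt
\le\int_0^1\sum_{k\in S_t}\mu_k[\vphi_k]_+\,dt
=\sum_k\mu_kx_k[\vphi_k]_+.\qedhere
\]
\end{proof}

\subsection{Attaining the bound}

The mechanism of~\cite{BCM26} is defined as follows. On reports $\theta$, the rule $x^\star$ hires the agent of smallest index among those that maximize $\vphi_{i,\theta_i}$, provided that this maximum is positive. Otherwise it hires nobody. The payments are
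\begin{equation}\label{eq:payments}
\beta^\star_{i,K}\coloneqq x^\star_{i,K}v_{i,K},\qquad
\beta^\star_{i,k}\coloneqq\beta^\star_{i,k+1}+(x^\star_{i,k}-x^\star_{i,k+1})\,v_{i,k}\quad(k<K),\qquad
\alpha^\star_i(\theta)\coloneqq\frac{\beta^\star_{i,\theta_i}}{x^\star_{i,\theta_i}},
\end{equation}
where $0/0\coloneqq0$.

\begin{theorem}[{\cite[Theorem~3.9]{BCM26}}]\label{thm:main}
In every instance of the single-task model, $(x^\star,\alpha^\star)$ is a regular, IR, BIC and optimal mechanism. Its profit is
\[
V\coloneqq\E_\theta\Bigl[\max_i\,[\vphi_{i,\theta_i}]_+\Bigr].
\]
For rational input, it can be evaluated at any report profile in time polynomial in the size of the $N$ type distributions.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:profit} and Lemma~\ref{lem:bound}, every IR and BIC mechanism satisfies
\[
\profit(x,\alpha)\le\E_\theta\Bigl[\sum_i x_i(\theta)\,[\vphi_{i,\theta_i}]_+\Bigr]\le V.
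\]

\emph{The cutoff.} Fix an agent $i$ and the other reports $\theta_{-i}$. Whether $x^\star$ hires $i$ on report $k$ depends only on $\vphi_k$, and raising this number cannot turn a win into a loss. So the winning reports form a prefix $\{1,\dots,M\}$, and $\vphi_M>\vphi_{M+1}$ if $0<M<K$. By \eqref{eq:hull}, $R_M=\bar R_M$. Regarding $M=M(\theta_{-i})$ as a random variable, we have
\begin{equation}\label{eq:cutoff}
x^\star_k=\Pr[M\ge k],\qquad
\beta^\star_k=\E\bigl[v_M\ind{M\ge k}\bigr].
\end{equation}
The second identity holds because its right-hand side satisfies the recursion \eqref{eq:payments}. In particular $\beta^\star_k$ is nonnegative and vanishes when $x^\star_k$ does. Thus $(x^\star,\alpha^\star)$ is a well-defined regular mechanism with interim contracts $\beta^\star$.

\emph{Incentives.} Since $v_0\le v_1\le\dots\le v_K$, for all types $k,j$ and every value of $M$,
\begin{equation}\label{eq:pointwise}
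(v_M-v_k)\ind{M\ge k}=[v_M-v_k]_+\ge[v_M-v_k]_+\ind{M\ge j}.
\end{equation}
The last expression is nonnegative and at least $(v_M-v_k)\ind{M\ge j}$. Taking expectations,
\[
\beta^\star_k-v_kx^\star_k\ge\bigl[\beta^\star_j-v_kx^\star_j\bigr]_+.
\]
Because the contract does not depend on $\theta_{-i}$, this is exactly \eqref{eq:bic}. It also shows that $\beta^\star_k/x^\star_k\ge v_k$ whenever $x^\star_k>0$, which gives \eqref{eq:ir}.

\emph{Profit.} By \eqref{eq:cutoff} and \eqref{eq:hull}, the contribution of agent $i$ to \eqref{eq:profit} is
\[
\sum_k\mu_kp_k(x^\star_k-\beta^\star_k)=\E[R_M]=\E[\bar R_M]=\sum_k\mu_kx^\star_k\vphi_k.
\]
Summing over the agents gives $\profit(x^\star,\alpha^\star)=\E_\theta\bigl[\sum_i x^\star_i(\theta)\,\vphi_{i,\theta_i}\bigr]=V$.

\emph{Computation.} One sort and one planar hull per agent give all the $\vphi_{i,k}$, and hence $x^\star(\theta)$. By independence,
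\[
x^\star_{i,k}=\ind{\vphi_{i,k}>0}
\prod_{h<i}\Pr\bigl[\vphi_{h,\theta_h}<\vphi_{i,k}\bigr]
\prod_{h>i}\Pr\bigl[\vphi_{h,\theta_h}\le\vphi_{i,k}\bigr],
\]
and \eqref{eq:payments} then gives the contracts. All the numbers involved have polynomial length.
\end{proof}

The dominant-strategy version requires no further work. Let $\alpha^\circ_i(\theta)$ be the largest $v_{i,k}$ such that $x^\star_i(k,\theta_{-i})=1$, or zero if there is no such $k$. It can be computed by trying the $K$ possible reports.

\begin{proposition}[{\cite[Proposition~3.10]{BCM26}}]\label{prop:dsic}
The mechanism $(x^\star,\alpha^\circ)$ is IR and DSIC, and it has the optimal profit $V$.
\end{proposition}

\begin{proof}
In the notation above, $\alpha^\circ_i(\theta)=v_M$. So \eqref{eq:pointwise} is precisely the DSIC constraint, and the nonnegativity of its left-hand side is IR. By \eqref{eq:cutoff}, the interim contracts are $\beta^\star$, so the profit is $V$ by \eqref{eq:profit}.
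\end{proof}

\end{document}
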